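# Squashing recurrent networks can count with logarithmic precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** LSTMs are commonly held to be more expressive than GRUs and tanh networks at finite precision, on the grounds that only LSTMs can count. We show that this counting separation disappears when the networks are not required to be saturated. For every simplified counter machine and every $\varepsilon>0$, we construct a fixed tanh Elman network, a fixed GRU and a fixed LSTM, all with finite weights, that simulate the machine in real time with a constant output margin. If the counters do not exceed $D$, these networks tolerate an adversarial error of order $D^{-\varepsilon}$ in every neuron at every step, on inputs of any length. Hence $\varepsilon\log_2D+O(1)$ bits per neuron suffice. We also show that no network with bounded states tolerates errors of size $D^{-o(1)}$, and that an analytic network with such a guarantee cannot store its counts at equilibria.

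## 1 Introduction

Recurrent neural networks (RNNs) read a sequence one symbol at a time and keep what they have read in a vector of fixed dimension. The simplest task that requires this vector to take unboundedly many distinguishable values is counting. For this reason, languages such as $\{a^nb^n\}$ and the language Dyck-1 of balanced brackets have long been used to compare Elman networks [8], LSTMs [12] and GRUs [5].

The prevailing picture is due to Weiss, Goldberg and Yahav [22]. They consider networks that have finite precision and make one update per symbol. In this regime an LSTM with saturated gates can add $\pm1$ to a memory cell, and so implements a class of automata that they call simplified counter machines. They argue that GRUs and Elman networks with a squashing activation cannot do the same, since their states are confined to a bounded set. The separation was proved for *saturated* networks, whose weights are scaled to infinity [16]. Its extension to unsaturated networks was left open in [17].

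With a constant number of bits every architecture is a finite automaton, and the LSTM counter itself uses $\log_2D$ bits to count to $D$. The question is therefore the following.

> Can one fixed GRU, or one fixed tanh network, count to every $D$ in real time, using $O(\log D)$ bits of precision?

This paper answers the question in the affirmative. The required precision does not even depend on the length of the input, because the network corrects its own errors while it counts.

### 1.1 Previous results

In exact arithmetic, networks with the saturated linear activation simulate Turing machines in real time [21]. This construction and its recent ReLU counterparts [18] rely on activations that are exactly affine on intervals. Kilian and Siegelmann [13] proved Turing universality for a smooth sigmoid, in exact arithmetic and with a slowdown that is at least exponential. We borrow one of their ideas: a counter that is kept in constant motion can be cleaned whenever it passes through zero.

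For real-time recognition, Rodriguez, Wiles and Elman [20] found that trained sigmoid networks process $a^nb^n$ by contracting their state on $a$ and expanding it on $b$. Such a geometric code uses a number of fixed-point bits that is linear in the count. Korsky and Berwick [14] recognize Dyck languages with GRUs, using infinite weights, a nonlinear readout, and signals that shrink geometrically with time. Hewitt et al. [11] treat bounded depth with networks whose size grows with the depth. Experimentally, LSTMs learn to count well beyond their training range [10, 22], but fail on sufficiently long inputs [7]. A survey is given in [1].

At a fixed noise level, a network with bounded states recognizes only regular languages [4, 15]. Our results determine how fast the noise must decrease as the count grows.

Finally, a signal of small amplitude crosses a smooth activation almost undistorted. This fact is used for GRUs in [14] and for Elman networks with bounded hidden weights in [2]. Lemma A.1 is a version of it in which the distortion vanishes to a prescribed order.

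### 1.2 Contributions

We prove the following for Elman networks with any smooth non-polynomial activation, for GRUs, and for LSTMs with finite weights.

1. A fixed network simulates any simplified counter machine, and any one-counter automaton, in real time and with a constant margin. At depth $D$ it tolerates errors of order $D^{-\varepsilon}$ for an unlimited time (Theorem 1).
2. The same holds for arbitrary multi-counter automata if each input symbol is followed by $O(D^\varepsilon)$ pauses (Theorem 2).
3. Polynomial tolerance is optimal for networks with bounded states. Moreover, an analytic network that counts robustly can hold only finitely many counts on equilibria or on cycles of any given period (Theorem 3).

Section 2 introduces the machines, the networks and the error model. Section 3 states the results and outlines their proofs, and Section 4 concludes. Complete proofs are in the appendices.

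## 2 Notation

### 2.1 Counter machines

A *counter automaton* over a finite alphabet $\Sigma$ has finitely many states and finitely many counters $c_i\in\mathbb N=\{0,1,\dots\}$, which start at zero [9]. On reading a symbol it changes state and adds $-1$, $0$ or $1$ to each counter, never making a counter negative. The move is determined by the symbol, the state and the capped values $\min(c_i,2)$. The cap $2$ lets the automaton know which counters vanish both before and after the move. An automaton with one counter may also have *reset symbols*, which set its counter to zero.

A *decoupled counter machine* consists of finitely many one-counter automata, which read the input in parallel, and a finite automaton called the *supervisor*. The next state of the supervisor is determined by its own state, the symbol, and the states and capped counters of the one-counter automata. A word is accepted if the supervisor ends in an accepting state.

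The *depth* of a word is the largest value taken by a counter while the word is read. It is at most the length of the word.

**Example 1.** A *simplified counter machine* [22] has integer counters that are incremented, decremented, kept or reset according to the input symbol alone. Its state transitions and its acceptance condition may test the counters for zero. It is a decoupled machine: each integer counter becomes a one-counter automaton that stores the sign in its state, and the supervisor performs the rest. The languages $\{a^nb^n\}$, $\{a^nb^nc^n\}$, Dyck-1, and shuffles of Dyck-1 languages over disjoint alphabets are all recognized by decoupled machines.

### 2.2 RNN structure

A *network* consists of maps $\Phi_a:\mathbb R^N\to\mathbb R^N$ for $a\in\Sigma$, an initial state $h^0$ and a readout vector $v$. Inputs are one-hot, so we merge the input weights and the bias into a vector $b_a$. An *Elman network* with activation $\sigma$ is the case $\kappa=0$ of

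$$\Phi_a(h)=\kappa h+(1-\kappa)\,\sigma(Wh+b_a),\qquad 0\le\kappa<1. \tag{2.1}$$

A *gate* is a vector of the form $\operatorname{logistic}(W'h+b'_a)$, with its own weights. A *GRU* has two gates $g_1,g_2$ and the update

$$h'=g_1\odot h+(1-g_1)\odot\tanh\big(W(g_2\odot h)+b_a\big).$$

An *LSTM* has state $(\bar c,h)$, three gates, a readout that acts on $h$, and the update

$$\bar c'=g_1\odot\bar c+g_2\odot\tanh(Wh+b_a),\qquad h'=g_3\odot\tanh(\bar c').$$

All weights are finite real numbers.

### 2.3 Precision

An *$\eta$-run* on a word $w=w_1\cdots w_n$ is a sequence of states with

$$h_0=h^0+\xi_0,\qquad h_t=\Phi_{w_t}(h_{t-1})+\xi_t,\qquad \|\xi_t\|_\infty\le\eta.$$

The errors $\xi_t$ may be chosen adversarially. The run *accepts* if $v\cdot h_n\ge\frac12$ and *rejects* if $v\cdot h_n\le-\frac12$.

A network *simulates a machine at depth $D$ with tolerance $\eta$* if, on every word of depth at most $D$, every $\eta$-run accepts or rejects as the machine does. There is no restriction on the length of the word. Prefixes also have depth at most $D$, so the output is correct after every symbol.

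For tanh and logistic Elman networks, GRUs and LSTMs, rounding the weights and all intermediate results to $p$ bits after the binary point produces a $C2^{-p}$-run, where $C$ depends only on the network. Tolerance $\eta$ therefore means that $\log_2(1/\eta)+O(1)$ bits suffice.

## 3 Counting results

The positive results hold under the following assumption.

**Assumption 1.** The architecture is one of the following:

- a) an Elman network whose activation $\sigma\in C^\infty(\mathbb R)$ is not a polynomial;
- b) a GRU;
- c) an LSTM.

Case a) includes tanh, the logistic function and arctan, as well as softplus, GELU and SiLU.

### 3.1 Simulation

**Theorem 1.** *Fix an architecture as in Assumption 1, a decoupled counter machine and $\varepsilon>0$. There exist a network with this architecture and a constant $c_*>0$ such that, for every $D\ge1$, the network simulates the machine at depth $D$ with tolerance $c_*D^{-\varepsilon}$.*

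In exact arithmetic the network thus recognizes the whole language with a constant margin. For the architectures of Section 2.3, it needs $\varepsilon\log_2n+O(1)$ bits on words of length $n$.

**Remark 1.** The network is chosen before $D$ and $n$. If the weights may grow with $n$, one can simply rescale an additive counter into the nearly linear range of the activation. Note also that an additive counter, even in an ideal LSTM, can be driven to a wrong answer in $O(1/\eta)$ steps by errors of size $\eta$, already on words of depth one.

The proof has three steps. First, we store a register of value $n$ as $x=1/(1+n)$. Neighbouring values are then only polynomially close, and small values can be read with a constant margin. Adding $\nu$ to the register is the map

$$x\mapsto\frac{x}{1+\nu x}=x-x^2\frac{\nu}{1+\nu x}.$$

In Appendix A we approximate such maps by networks, with an error that carries the factor $x^2$ and a second factor that is small when all registers are large. In units of the count, the error per step is then essentially $\delta\sum_i(1+n_i)^{-2}$, where $\delta$ is as small as we like.

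Second, this error is summable as long as no register lingers at any value, and a register can be rounded whenever it is small. In Appendix B we deduce that a network can simulate any automaton whose registers keep moving and regularly become small.

Third, in Appendix C we put every one-counter automaton into this form without losing real time. The following example, modelled on the moving counters of [13], already gives tolerance of order $D^{-3}$.

**Example 2.** Write the count as a sum of two registers, a source and a target. At each step the source loses two units, or all it has if that is less. The target gains this amount plus the increment of the count. When the source is empty, the roles are exchanged. Between exchanges both registers are strictly monotone, and each is rounded at every other exchange. The count is zero exactly when both registers are zero, which can be read without delay.

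To reach the exponent $\varepsilon$, we keep only a small buffer in real time. The rest of the count is held in several small digits, which are updated in the background.

The same method handles counters that control one another, provided that the network is given time between symbols. Let $\#\notin\Sigma$ be a pause symbol.

**Theorem 2.** *Fix an architecture as in Assumption 1, a counter automaton with accepting states and no reset symbols, and $\varepsilon>0$. There exist a network and $c_*>0$ with the following property. If $w_1\cdots w_n$ has depth at most $D$, where $D\ge1$, and if $m_1,\dots,m_n\ge4D^\varepsilon$, then every $c_*D^{-\varepsilon}$-run on $w_1\#^{m_1}\cdots w_n\#^{m_n}$ accepts or rejects as the automaton does on $w_1\cdots w_n$.*

### 3.2 Optimality

Consider Dyck-1 with opening bracket $\mathtt a$ and closing bracket $\mathtt b$, recognized by the usual one-counter automaton. Given a network, let $h^{(j)}$ be its noiseless state after reading $\mathtt a^j$. The map $\Psi=\Phi_{\mathtt b}\circ\Phi_{\mathtt a}$ describes an input that leaves the count unchanged.

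**Theorem 3.** *Suppose that all noiseless states of a network lie in $[-H,H]^N$.*

- *a) If it simulates the Dyck-1 automaton at depth $D\in\mathbb N$ with tolerance $\eta>0$, then $D+1\le(1+2H/\eta)^N$.*
- *b) Suppose that its maps are real analytic and that it simulates this automaton at every depth with some positive tolerance. Then, for each $p\ge1$, there are only finitely many $j$ for which the orbit $(\Psi^t(h^{(j)}))_{t\ge0}$ has an accumulation point fixed by $\Psi^p$.*

Tanh and logistic Elman networks, GRUs and LSTMs are analytic and have bounded noiseless states. For LSTMs this holds because $h$ is bounded, which keeps the forget gates away from one.

Part a) is the packing argument of [4, 15]. Together with Theorem 1, it shows that every tolerance $D^{-\varepsilon}$ is attainable up to a constant, while $D^{-o(1)}$ is not. Part b) shows that the background motion in our construction is necessary. A network that stores each count at an equilibrium of $\Psi$ cannot have the guarantee of Theorem 1.

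## 4 Conclusions

Bounded activations do not prevent a recurrent network from counting. GRUs and tanh networks simulate all simplified counter machines in real time, with finite weights, a constant margin, and the optimal order of precision. Their failure on these languages in experiments therefore cannot be attributed to the architecture's expressive power alone.

Several questions remain. Our networks come from a density theorem, so we give no explicit bound on their size, and we do not claim that gradient descent finds them. In particular, the hypothesis of [17] that the saturated hierarchy predicts what networks *learn* is unaffected. We also do not know whether the pauses in Theorem 2 can be removed, or whether Theorem 1 has an analogue for brackets of two types.

## Appendix A. Approximation with vanishing error

Let $\sigma\in C^\infty(\mathbb R)$ be non-polynomial. Let $\mathcal N_\sigma$ be the linear span of the functions $\sigma\circ\ell$, where $\ell:\mathbb R^d\to\mathbb R$ is affine. We use the following density theorem [19, Theorem 4.1]. For every compact box $K$ and every $m$, each $G\in C^\infty(\mathbb R^d)$ is a limit of elements of $\mathcal N_\sigma$ in $C^m(K)$, that is, uniformly on $K$ together with all derivatives of order at most $m$.

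**Lemma A.1.** *Let $K\subset\mathbb R^d$ be a compact box, $Z\subset K$ a nonempty finite set, $G\in C^\infty(\mathbb R^d)$, $m\ge1$ and $\delta>0$.*

- *a) There is $g\in\mathcal N_\sigma$ with $|g-G|\le\delta\operatorname{dist}(\cdot,Z)^m$ on $K$.*
- *b) If $x$ is one of the coordinates, there is $g\in\mathcal N_\sigma$ with $|g-x^2G|\le\delta x^2\operatorname{dist}(\cdot,Z)^m$ on $K$.*

*Proof.* We first prove a) with $\mathcal N_\sigma$ replaced by any linear subspace $\mathcal V\subset C^\infty(\mathbb R^d)$ that is dense for the $C^m(K)$ seminorm. This is the classical argument for simultaneous approximation and interpolation [6].

Let $J$ send a function to the list of its derivatives of order less than $m$ at the points of $Z$. This map is linear and continuous, and its range is finite-dimensional. The subspace $J(\mathcal V)$ is dense in that range, hence equal to it. So $J$ has a linear right inverse $S$ with values in $\mathcal V$.

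Take $g_k\in\mathcal V$ converging to $G$, and set $\tilde g_k=g_k+SJ(G-g_k)\in\mathcal V$. Then $J\tilde g_k=JG$ and $\tilde g_k\to G$ in $C^m(K)$. Since $K$ is convex, Taylor's formula at the nearest point of $Z$ gives

$$|\tilde g_k-G|\le C_{d,m}\,\|\tilde g_k-G\|_{C^m(K)}\operatorname{dist}(\cdot,Z)^m\quad\text{on }K.$$

Taking $k$ large proves the claim, and in particular a).

For b), take $\mathcal V=\{\varphi\in C^\infty(\mathbb R^d):x^2\varphi\in\mathcal N_\sigma\}$. For affine $\ell$ and $\tau>0$,

$$\frac{\sigma(\ell+\tau x)-2\sigma(\ell)+\sigma(\ell-\tau x)}{\tau^2}=x^2\int_{-1}^1(1-|s|)\,\sigma''(\ell+s\tau x)\,ds.$$

The integral therefore belongs to $\mathcal V$, and it converges to $\sigma''\circ\ell$ in $C^m(K)$ as $\tau\to0$. Since $\sigma''$ is smooth and non-polynomial, the density theorem shows that $\mathcal V$ is dense. Apply the claim to $\mathcal V$ and multiply by $x^2$. ∎

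## Appendix B. Simulation of refreshing automata

A *register automaton* has a finite state set $Q$, an integer threshold $L\ge1$, registers $n_1,\dots,n_r\in\mathbb N$ with initial values $n_i^0\le L$, and a set of reset symbols. Its *view* is

$$\big(q,\ \min(n_1,L+1),\ \dots,\ \min(n_r,L+1)\big).$$

The view and the input symbol determine the next state. A reset symbol restores the initial values of the registers. For any other symbol, the view and the symbol determine integer increments $\nu_i$ with $|\nu_i|\le L$ and $n_i+\nu_i\ge0$.

Time $s$ refers to the configuration after $s$ symbols. Register $i$ is *refreshed at time $s$* if $n_i(s)\le L$ or if $w_{s+1}$ is a reset symbol. Given an integer $B\ge1$, the automaton is *$B$-refreshing* if the following holds on every word and for every $i$:

> On any interval of times at none of which register $i$ is refreshed, each of the $r$ registers takes each value at most $B$ times.

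**Proposition B.1.** *Let finitely many $B$-refreshing register automata read the input in parallel. Let a finite supervisor update its state from its own state, the symbol and their views. For each architecture in Assumption 1 there exist a network and $c_0>0$ with the following property. If $M\ge1$ is an integer and all registers stay below $M$ while $w$ is read, then every $c_0M^{-3}$-run on $w$ accepts or rejects as the supervisor does.*

We first prove this for networks of the form (2.1), with any $\kappa\in[0,1)$ and any smooth non-polynomial $\sigma$.

### B.1 Construction of the network

Identify the symbols with distinct integers, and likewise the states of each automaton. Identify the accepting states of the supervisor with positive integers and its other states with negative integers.

The simulation takes place in a vector $z$. It has one coordinate for the supervisor and, for each register automaton, coordinates $(p,x_1,\dots,x_r)$. The exact code of a configuration is $p=q$ and $x_i=1/(1+n_i)$. Put $\Lambda=2(L+1)$, and fix $\delta>0$ such that, for each of the automata,

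$$\delta\le\frac1{256\,\Lambda^2rB}. \tag{B.1}$$

**The ideal update.** Consider one automaton. The intervals

$$I_n=\{x>0:\ |1/x-1-n|\le\tfrac14\}\quad(0\le n\le L),\qquad I_{L+1}=\big[0,(L+\tfrac74)^{-1}\big]$$

are disjoint compact subsets of $[0,\frac43]$. To each view $(q,k_1,\dots,k_r)$ and symbol $a$ we associate the *cell*

$$[q-\tfrac14,q+\tfrac14]\times I_{k_1}\times\dots\times I_{k_r}\times\{a\}.$$

On this cell, the ideal new value of $p$ is the next state $q'$. The ideal new value of $x_i$ is

$$F_i=\begin{cases}1/(1+n_i^0)&\text{if $a$ is a reset symbol},\\ 1/(1+k_i+\nu_i)&\text{if it is not and }k_i\le L,\\ x_i/(1+\nu_ix_i)&\text{if it is not and }k_i=L+1.\end{cases} \tag{B.2}$$

Write $F_i=T_i(x_i,a)+x_i^2G_i$, where $T_i(x,a)=1/(1+n_i^0)$ for reset symbols and $T_i(x,a)=x$ for the other symbols. In the three cases of (B.2), the function $G_i$ equals respectively

$$0,\qquad \frac{(1+k_i+\nu_i)^{-1}-x_i}{x_i^2},\qquad \frac{-\nu_i}{1+\nu_ix_i}.$$

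Each expression is smooth near its cell. The cells are disjoint and compact, so cutoff functions extend $q'$ and $G_i$ to smooth functions on $\mathbb R^{r+2}$. Likewise $T_i$ extends to a smooth function on $\mathbb R^2$.

**The realized update.** We apply Lemma A.1 on boxes containing the relevant cells, as follows.

- For the coordinate $p$, apply part a) to $(q'-\kappa p)/(1-\kappa)$, with $Z=Q\times\{0\}^r\times\Sigma$ and $m=2$.
- For the coordinate $x_i$, apply part a) in the two variables $(x_i,a)$ to $(T_i-\kappa x_i)/(1-\kappa)$, with $Z=\{0\}\times\Sigma$ and $m=4$. Apply part b) to $G_i/(1-\kappa)$, with $x=x_i$, $Z=Q\times\{0\}^r\times\Sigma$ and $m=2$. Add the two resulting functions.

These functions involve only the symbol and the coordinates of the automaton concerned.

The next state of the supervisor is constant on each set obtained by fixing the symbol, a cell of every automaton, and the closed $\frac14$-neighbourhood of a supervisor state. It also extends to a smooth function. We subtract $\kappa$ times the supervisor coordinate, divide by $1-\kappa$, and approximate the result within $\delta$ by the density theorem.

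Together these functions form a map $g(z,a)=C\sigma(Az+b_a)$, for suitable matrices $A,C$ and vectors $b_a$. Put $\tilde F(z,a)=\kappa z+(1-\kappa)g(z,a)$. On a cell with state $q$, set

$$\rho=(p-q)^2+\sum_{l=1}^rx_l^2.$$

This is the squared distance to the point $(q,0,\dots,0,a)$. Hence, on the cell,

$$|\tilde F_p-q'|\le\delta\rho,\qquad |\tilde F_i-F_i|\le\delta x_i^4+\delta x_i^2\rho\le2\delta x_i^2\rho. \tag{B.3}$$

The supervisor coordinate of $\tilde F$ is within $\delta$ of the next supervisor state.

**The weights.** Append two neurons with zero rows in $A$, zero biases, and opposite columns $\pm\gamma$ in $C$. This does not change $g$. Choose $h^0$ with entries in the range of $\sigma$ and with different values on these two neurons. Then choose the vector $\gamma$ so that $Ch^0$ is the exact code of the initial configuration.

Let $W=AC$, and let $v$ be the supervisor row of $C$. Along an $\eta$-run of (2.1), the vectors $z_t=Ch_t$ satisfy

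$$z_t=\tilde F(z_{t-1},w_t)+C\xi_t.$$

We take $c_0=\delta/\|C\|_{\infty\to\infty}$. For $\eta=c_0M^{-3}$, this gives

$$\|C\xi_t\|_\infty\le\eta':=\delta M^{-3}.$$

### B.2 Control of the errors

For each automaton define

$$\alpha(s)=|p(s)-q(s)|,\qquad e_i(s)=\big|1/x_i(s)-1-n_i(s)\big|.$$

Call time $s$ *good* if the supervisor coordinate is within $\frac14$ of the supervisor state and if, for every automaton and every $i$,

$$\alpha(s)\le\tfrac14,\qquad x_i(s)>0,\qquad e_i(s)\le\tfrac14.$$

At a good time the output has the correct sign and absolute value at least $\frac34$. Moreover, each automaton lies in the cell of its true view, and

$$x_i(s)\le\frac{4}{3(1+n_i(s))},\qquad \rho(s)\le\frac1{16}+\frac{16r}{9}\le2r. \tag{B.4}$$

Time $0$ is good, by (B.1) and because $n_i^0\le L$. Assume that the times $0,\dots,t$ are good, with $t<|w|$. We show that $t+1$ is good, which completes the proof for (2.1).

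**States.** The supervisor error at time $t+1$ is at most $\delta+\eta'\le\frac14$. For $s\le t$, (B.3) and (B.4) give

$$\alpha(s+1)\le\delta\rho(s)+\eta'\le\tfrac14. \tag{B.5}$$

**One step of a register.** Fix $i$ and $s\le t$. Let $y$ be the ideal value (B.2) computed from $z_s$, and write $x_i(s+1)=y+\zeta$.

If register $i$ is refreshed at time $s$, then $1/y=1+n_i(s+1)$ exactly. Otherwise $1/y=1/x_i(s)+\nu_i$, which differs from $1+n_i(s+1)$ by $e_i(s)$. In both cases,

$$\tfrac34\le1/y\le2M.$$

Also $1/y\le L+1$ on a reset, and $1/y\le1/x_i(s)+L+\frac14$ otherwise. Since $x_i(s)\le\frac43$, it follows that $x_i(s)/y\le\Lambda$. By (B.3),

$$\frac{|\zeta|}{y^2}\le\beta(s):=2\delta\Lambda^2\rho(s)+4M^2\eta'.$$

By (B.1) and (B.4) we have $\beta(s)\le\frac1{32}$, so $|\zeta|\le y/2$. Therefore $x_i(s+1)>0$ and $|1/x_i(s+1)-1/y|\le2\beta(s)$. We conclude that

$$e_i(s+1)\le\begin{cases}2\beta(s)&\text{if register $i$ is refreshed at time }s,\\ e_i(s)+2\beta(s)&\text{otherwise.}\end{cases} \tag{B.6}$$

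**Accumulation since the last refresh.** Let $s_0\le t$ be the last time at which register $i$ is refreshed. It exists because $n_i^0\le L$.

On the times $s_0+1,\dots,t$, each register takes each of its at most $M$ values at most $B$ times. Hence $t-s_0\le BM$ and, by (B.4),

$$\sum_{s=s_0+1}^t\ \sum_{l=1}^rx_l(s)^2\le rB\cdot\frac{16}9\cdot\frac{\pi^2}6\le3rB.$$

By (B.5), $\alpha(s)^2\le\frac12\rho(s-1)+\eta'$ for $1\le s\le t$. Thus the sum $P=\sum_{s=s_0}^t\rho(s)$ satisfies

$$P\le2r+\tfrac12P+BM\eta'+3rB.$$

Since $M\eta'\le1$, this gives $P\le12rB$. We now sum (B.6) over the at most $2BM$ times $s_0,\dots,t$:

$$e_i(t+1)\le2\big(2\delta\Lambda^2\cdot12rB+4M^2\eta'\cdot2BM\big)\le64\,\delta\Lambda^2rB\le\tfrac14.$$

So time $t+1$ is good.

### B.3 Gated architectures

The choice $\kappa=0$ proves the proposition for Elman networks.

In a GRU, set all gate weights and biases to zero. Both gates then equal $\frac12$. After rescaling $W$, the update is (2.1) with $\kappa=\frac12$ and $\sigma=\tanh$.

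In an LSTM, take $g_1=g_2=\frac12$, $W=0$, and all entries of $b_a$ equal to $1$. Initialize every memory cell at $\tanh1$. Along an $\eta$-run, the memory cells stay within $2\eta$ of $\tanh1$. With $\theta=\tanh(\tanh1)>\frac35$, we therefore have

$$\big\|h_t-\theta\operatorname{logistic}(W'h_{t-1}+b'_{w_t})\big\|_\infty\le3\eta,$$

where $W',b'_a$ are the weights of $g_3$. Thus $h_t/\theta$ is a $5\eta$-run of the logistic Elman network with recurrent matrix $\theta W'$. Every logistic Elman network arises in this way, so the LSTM case follows from the Elman case. ∎

## Appendix C. Proof of the simulation theorems

We use two devices. First, a register automaton can hold a signed integer, with the absolute value in a register and the sign in its state. It can add any integer of absolute value at most $L$ to it, because the sign can change only when the value is visible.

Second, one counter can be traded for several smaller ones. This goes back to [9], and we need the following form.

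**Lemma C.1.** *For every $k\ge1$, each $j\in\mathbb N$ can be represented by a tag from a finite set and digits $d_1(j),\dots,d_{3^k}(j)\in\mathbb N$, with the following properties.*

- *a) $d_i(j)\le d_1(j)\le j^{1/2^k}$ for all $i$.*
- *b) When $j$ changes by $\pm1$, each digit changes by at most one.*
- *c) The tag and the capped digits $\min(d_i(j),2)$ determine $\min(j,2)$. For either change of $j$, they also determine the new tag and the changes of the digits.*

*Proof.* Let $s=\lfloor\sqrt j\rfloor$ and $o=j-s^2-s\in[-s,s]$. For $k=1$, take the digits $(s,|o|,s-|o|)$ and the tag $\operatorname{sign}o$.

Incrementing $j$ increments $o$, unless $o=s$. In that case the digits pass from $(s,s,0)$ to $(s+1,s+1,0)$, and the tag becomes negative. Decrementing reverses these moves. The conditions $o=\pm s$ and $|o|=1$ can be read from the tag and the capped digits. Finally, $j=0$ if and only if $s=0$, and $j=1$ if and only if $s=1$ and $o<0$.

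For larger $k$, apply the case $k=1$ to each digit. Property a) is preserved because $\lfloor\sqrt{\cdot}\rfloor$ is monotone. ∎

From now on, fix $k\ge1$ with $3\cdot2^{-k}\le\varepsilon$.

### C.1 Proof of Theorem 1

Consider a one-counter automaton with counter $c$. We construct an $8$-refreshing register automaton with the following two properties:

- its view determines the state of the given automaton and $\min(c,2)$ at every time;
- its registers are $O(D^{\varepsilon/3})$ on words of depth at most $D$.

Theorem 1 then follows by applying Proposition B.1 to these automata and the given supervisor.

**The automaton.** Put

$$V=32,\qquad R(j)=64+d_1(j),\qquad S(j)=8\sum_{l<j}R(l),\qquad L=2VR(0).$$

The automaton maintains a buffer $b$, a block index $j$ and a head position $m$, all initially zero. Writing $R=R(j)$, its signed registers are

$$m,\qquad m-R,\qquad m-2R,\qquad m-d_i(j)\quad(1\le i\le3^k),\qquad Vm-b. \tag{C.1}$$

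Its state records the simulated state, the signs, the tag of $j$, whether $j=0$, the direction of the head, and a mode.

At every step it makes the move of the simulated automaton and adds the resulting counter increment to $b$. At the same time, it works in *rounds* of $4R+1$ steps.

1. During $2R$ steps the head climbs from $0$ to $2R$. When $m=R$, the sign of $Vm-b$ selects the mode. The mode is *store* if $b>VR$, *fetch* if $b\le VR$ and $j\ge1$, and *idle* otherwise.
2. During $2R$ steps the head descends to $0$. At each of these steps, $4$ is subtracted from $b$ in store mode and added to $b$ in fetch mode.
3. In a final step the head stays at $0$. In store mode, $j$ is incremented. In fetch mode, $8(R(j-1)-R(j))$ is added to $b$ and $j$ is decremented.

A reset symbol ends the current round and restores everything to its initial value, except for the simulated state, which makes its own move.

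The events $m=0$, $m=R$ and $m=2R$ are visible in (C.1). In step 3 the capped digits are visible because $m=0$, so this step can be carried out by Lemma C.1. All increments and initial values are at most $L$ in absolute value. It remains to show that $\min(c,2)$ is visible, and to bound the registers.

**The buffer.** Let $\Delta=b-VR$. We claim that at the start of every round

$$c=b+S(j),\qquad \Delta\le15R,\qquad\text{and}\qquad\Delta\ge-15R\ \text{ if }j\ge1. \tag{C.2}$$

This holds initially and after a reset. The identity is preserved because a store round removes $8R(j)$ from $b$, and a fetch round adds $8R(j-1)$.

Let $\Delta'$ and $R'$ be the values at the start of the next round. Apart from the transfer of $\pm8R$ in step 2, the change of $\Delta$ comes from the counter increments, the correction in step 3 and the change of $VR$. Their total is at most $(4R+1)+8+V\le5R$ in absolute value. The mode is chosen $R$ steps into the round, so there are three cases.

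- In store mode, $-R<\Delta\le15R$, hence $-14R\le\Delta'\le12R$.
- In fetch mode, $-15R\le\Delta\le R$, hence $-12R\le\Delta'\le14R$.
- In idle mode, $\Delta\le R$ and $j$ remains $0$, hence $\Delta'\le6R$.

Since $14R\le15(R-1)\le15R'$, the claim follows.

Before the final step of a round, $b$ differs from its starting value by at most $12R$. Thus $b\le(V+27)R<2VR$ throughout the round. If $j\ge1$, or once store mode has been selected, we also have

$$b\ge(V-27)R=5R,\qquad c\ge b-8\ge2.$$

In fetch mode, the second inequality uses $S(j)\ge8R(j-1)\ge8R-8$. At all other times, $c=b$. We conclude that at all times

$$0\le b<2VR,\qquad \min(c,2)=\min(b,2),\qquad\text{and}\qquad c\ge2\ \text{ if }j\ge1. \tag{C.3}$$

In particular, all registers are at most $2VR$. When $j=0$ they are at most $L$, so the view determines $m$ and $Vm-b$, and hence $b$. By (C.3), the view always determines $\min(c,2)$. The estimates above hold for any sequence of counter increments, so the simulation is correct by induction on time.

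At the start of each round, $j\le S(j)\le c\le D$. Hence all registers are at most $2V(64+D^{\varepsilon/3})$.

**Refreshing.** The times of a round are those at which $m=0,1,\dots,2R,2R-1,\dots,0$. Each quantity in (C.1) is strictly increasing on the ascent and strictly decreasing on the descent. For $Vm-b$ this holds because $b$ changes by at most $5<V$ per step. So each register takes each value at most four times per round.

In a complete round, each of $m$, $m-R$, $m-2R$ and $m-d_i(j)$ vanishes at some time. By (C.3), the quantity $Vm-b$ passes from a nonpositive to a positive value during the ascent, in steps of at most $V+1\le L$. Thus every register is refreshed in every complete round. Every register is also refreshed at the last time of a round that is cut short by a reset.

An interval on which some register is never refreshed therefore meets at most two rounds. The automaton is $8$-refreshing. ∎

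### C.2 Proof of Theorem 2

Represent every counter by Lemma C.1, and let $d_1,d_2,\dots$ be the list of all the resulting digits. On words of depth at most $D$, they are at most $D'=\lfloor D^{\varepsilon/3}\rfloor$.

We use a register automaton with threshold $L=2$ and signed registers $m$ and $m-d_i$. Its state records the simulated state, the tags, the signs, the direction of the head, and the most recent unprocessed symbol of $\Sigma$, if there is one.

In each round, the head climbs until all the quantities $m-d_i$ are nonnegative, and then descends to $0$. In one further step the automaton processes the waiting symbol, if there is one. This is possible because the capped digits are visible when $m=0$.

Every register vanishes at some time of each round, and takes each value at most four times per round. So the automaton is $8$-refreshing. Its registers are at most $D'$, and a round has at most $2D'+1$ steps.

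Let the supervisor record whether the simulated state is accepting. A symbol is then processed, and its effect is shown by the supervisor, within $2D'+2\le4D^\varepsilon$ steps of being read. In particular, no symbol is lost. Proposition B.1 with $M=D'+1$ gives the theorem. ∎

## Appendix D. Proof of Theorem 3

**Part a).** Suppose that $\|h^{(j)}-h^{(j')}\|_\infty\le\eta$ for some $0\le j<j'\le D$. Then some $\eta$-run on $\mathtt a^j$ ends exactly at $h^{(j')}$. Continue this run without errors on $\mathtt b^j$. It must accept, since $\mathtt a^j\mathtt b^j$ is balanced. But its final state is that of the noiseless run on $\mathtt a^{j'}\mathtt b^j$, which must reject.

The points $h^{(0)},\dots,h^{(D)}$ are therefore more than $\eta$ apart. The cubes of side $\eta$ centred at them are disjoint and lie in a cube of side $2H+\eta$. Comparing volumes gives the bound.

**Part b).** The set

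$$E=\{h\in[-H,H]^N:\ \Psi^p(h)=h\}$$

is compact and semianalytic. A compact semianalytic set has finitely many connected components [3, Corollary 2.7]. It therefore suffices to show that, for $j<j'$, the orbits of $h^{(j)}$ and $h^{(j')}$ cannot have accumulation points $e$ and $e'$ in the same component of $E$.

Suppose that they do, and let $\eta>0$ be a tolerance at depth $j'+1$. Since the component is connected, it contains a finite chain $e=e_0,e_1,\dots,e_l=e'$ whose consecutive points are within $\eta$ of each other. Choose $t$ such that $\Psi^t(h^{(j')})$ is within $\eta$ of $e'$.

We construct an $\eta$-run as follows.

1. Read $\mathtt a^j$, then read copies of $\mathtt{ab}$ until one error can move the state to $e_0$.
2. After each further block $(\mathtt{ab})^p$, which fixes every point of $E$, use one error to move to the next point of the chain.
3. After one more such block, move from $e'$ to $\Psi^t(h^{(j')})$.
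4. Read $\mathtt b^j$ without errors.

The word that has been read is balanced and has depth $j+1$, so the run accepts. Its final state is that of the noiseless run on $\mathtt a^{j'}(\mathtt{ab})^t\mathtt b^j$, which rejects. This is a contradiction. ∎
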